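# On the Approximability of Misinformation Containment under Every Cascade Priority

Claude

*Autonomous unpublished manuscript*

## Abstract

A counter campaign is a common response to online misinformation, and its effect depends on which users start it. Tong, Wu and Du studied this choice when several cascades compete and each user breaks ties by a personal priority order. For a network with $n$ users and candidate set $V^*$, they showed that the minimum spread of misinformation cannot be approximated within $\Omega(2^{\log^{1-\epsilon}|V^*|^4})$ unless $NP\subseteq DTIME(n^{\mathrm{polylog}\,n})$. We strengthen this theorem in four ways. First, approximation within $n-n^{\epsilon}$ is NP-hard, while the factor $n$ is attainable. Second, a linear factor remains NP-hard for every set of permitted priority orders, including the submodular cases. Third, two efficiently testable properties of the orders determine whether a larger budget removes the hardness. Finally, the same properties settle the maximization version, whose best ratio is $1-1/e$, $(e-1)/(2e-1)$ or $n^{-1+o(1)}$.

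## 1 Introduction

False stories and their corrections travel along the same links of a social network, and users often keep the version they meet first. The misinformation containment (MC) problem asks where to start a correction so that few users adopt a false story. Usually the new campaign joins several others that are already under way.

**Example 1.** A health agency wants to rebut a rumor that a newspaper is already correcting. Some users trust the agency most. Others trust the newspaper more than the rumor, and the rumor more than the agency. If the agency's message displaces the newspaper's on its way to such a user, the new campaign helps the rumor.

Tong, Wu and Du [1] model this by giving each user a *cascade priority*. They consider minimizing the number of misinformed users (Min-$\mathbb M$) and maximizing the number of other users (Max-$\overline{\mathbb M}$). Their hardness theorem excludes a subpolynomial factor for Min-$\mathbb M$, under an assumption stronger than $P\ne NP$ and for one choice of priorities. It leaves open the true factor and the role of the priorities.

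We call the set of orders that users may have a *profile*. In Sec. 3.3 we define when a profile is *synergistic* (several seeds can achieve together what none achieves alone) and when it is *backfiring* (a seed can do harm). Our contributions are the following.

- Min-$\mathbb M$ is NP-hard to approximate within $n-n^\epsilon$, with three cascades and no effective budget. The factor $n$ is attainable, so even the leading constant is optimal. In the parameter of [1], every factor $|V^*|^c$ is NP-hard, the Exponential Time Hypothesis excludes $2^{o(|V^*|)}$, and $2^{\delta|V^*|}$ is attainable for every $\delta>0$ (Theorems 1 and 8).
- For every profile, Min-$\mathbb M$ is NP-hard to approximate within $(\frac1{2e}-\epsilon)n$. The factor $n^{1-\epsilon}$ is NP-hard even when every user is a candidate (Theorem 2).
- We classify all profiles by the effect of multiplying the budget by $\beta$ (Theorems 2, 3, 5 and 7).
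- We find the approximation threshold of Max-$\overline{\mathbb M}$ for every profile (Theorems 4–6). In particular, a constant ratio is possible for some non-monotone objectives.

| Profile | Min-$\mathbb M$ with $\beta k$ seeds | Threshold of Max-$\overline{\mathbb M}$ |
|---|---|---|
| neither property | best factor $n^{1-\gamma\pm o(1)}$ for $\beta=\lceil\gamma\ln n\rceil$, $0<\gamma<1$ | $1-1/e$ |
| synergistic only | $n^{1-\epsilon}$ is hard for $\beta=2^{\log^{1-\epsilon}n}$; trivial with unlimited budget | $n^{-1+o(1)}$ |
| backfiring only | $n^{1-\epsilon}$ is hard for every $\beta$ | $(e-1)/(2e-1)$ |
| both | $n^{1-\epsilon}$ is hard for every $\beta$ | $n^{-1+o(1)}$ |

The lower bounds in the table assume $P\ne NP$. Our algorithms use sampling, and the lower bounds extend to randomized algorithms unless $NP\subseteq BPP$.

## 2 Related work

**Influence maximization (IM).** Kempe, Kleinberg and Tardos [2] prove submodularity for the independent cascade model through live-edge graphs. For general threshold models they prove $n^{1-\epsilon}$-hardness by attaching many nodes to a set cover gadget. We use both ideas. Schoenebeck and Tao [7] obtain strong hardness results for restricted nonsubmodular models. Chen and Zhang [8] characterize submodularity in the comparative cascade model, and [9] studies how monotonicity and submodularity depend on the priority order in a model with four cascades.

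Tong, Wang and Dong [6] allow general tie-breaking functions and measure the reach of the new cascade itself, which is a different objective from ours. They prove subpolynomial inapproximability for both its maximization and minimization forms, under assumptions stronger than $P\ne NP$.

**Misinformation containment (MC).** Budak *et al.* [3] and He *et al.* [4] study two competing cascades. Tong, Wu and Du observe in [5] that user-dependent priorities destroy monotonicity. Their paper [1] is the closest to ours, and its bound, derived from Miettinen [10], is the strongest we know for Min-$\mathbb M$. That paper also proves submodularity for homogeneous, M-dominant and P-dominant priorities, and gives a data-dependent guarantee for Max-$\overline{\mathbb M}$ in general.

We borrow from [1] the order $P_1>M_1>P_*$ as a means of penalizing a seed, and the analysis of diffusion by distances. Our sets $R_g(u)$ lie between the lower and upper reverse-reachable sets of [6].

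## 3 Model and problem formulation

### 3.1 Model

We use the model of [1]. The network is a directed graph $G=(V,E)$ with $n=|V|$ and edge probabilities $p_e$. The cascades are $\mathbb C=\mathbb M\cup\mathbb P\cup\{P_*\}$, where $\mathbb M\neq\emptyset$ contains the misinformation cascades, $\mathbb P$ contains the existing positive cascades, and $P_*$ is the new one. Each existing cascade $C$ has a known seed set $\tau(C)\subseteq V$, and we choose the seed set $S$ of $P_*$. Seed sets may overlap or be empty. Each node has a linear order on $\mathbb C$, its priority.

- **Time step 0.** Each seed adopts the highest cascade, in its own order, among those seeded at it.
- **Time step $t\ge1$.** Each node $u$ activated at step $t-1$ makes one independent attempt, with success probability $p_{(u,v)}$, to pass its cascade to each inactive out-neighbor $v$. A node that receives cascades adopts the highest of them, permanently.

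The *state* of a node is its cascade, or $\bot$ if it is inactive. A node is *safe* if its final state is not in $\mathbb M$. Let $f(S)$ be the expected number of safe nodes, and let $f_{\mathbb M}(S)=n-f(S)$.

Equivalently, one may first draw a *live graph* $g$, keeping each edge $e$ independently with probability $p_e$, and let every attempt in $g$ succeed. Each node is then activated at the step equal to its distance in $g$ from the union of all seed sets.

### 3.2 Problem formulation

**Problem 1 (Min-$\mathbb M$).** Given $V^*\subseteq V$ and $k\in\mathbb Z^+$, minimize $f_{\mathbb M}(S)$ over $S\subseteq V^*$ with $|S|\le k$.

**Problem 2 (Max-$\overline{\mathbb M}$).** Maximize $f(S)$ under the same constraints.

We write $OPT$ for the optimal value with budget $k$. An *$(\alpha,\beta)$-algorithm* for Min-$\mathbb M$ runs in polynomial time and returns $S\subseteq V^*$ with $|S|\le\beta k$ and $f_{\mathbb M}(S)\le\alpha\cdot OPT$. An algorithm for Max-$\overline{\mathbb M}$ has *ratio* $r$ if it returns a feasible $S$ with $f(S)\ge r\cdot OPT$.

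### 3.3 Priority profiles

A *profile* $\mathcal L$ is a nonempty set of linear orders on $\mathbb C$. A problem *under* $\mathcal L$ is restricted to instances in which every node's order belongs to $\mathcal L$.

Place $\bot$ at the bottom of every order, and let $a\vee_\sigma b$ be the higher of $a$ and $b$ in $\sigma$. A *step* is a map $x\mapsto x\vee_\sigma c$ with $\sigma\in\mathcal L$ and a constant $c\in\mathbb C$. A *relay* is a finite, possibly empty, sequence of steps applied in turn. It describes how a state changes along a path on which it meets other cascades.

**Definition 1 (Contested cascade).** An existing cascade is *contested* if it is above $P_*$ in some order of $\mathcal L$ and below $P_*$ in another.

**Definition 2 (Synergistic profile).** A pair of states $(a,b)$ is *good* if some relay $\rho$ has $\rho(a)\in\mathbb M$ and $\rho(b)\notin\mathbb M$, and neither $a$ nor any of its successive images along $\rho$ is $P_*$. A profile is *synergistic* if $(C,P_*)$ is good for some contested $C$.

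**Definition 3 (Backfiring profile).** A profile is *backfiring* if $\rho(C)\notin\mathbb M$ and $\rho(P_*)\in\mathbb M$ for some contested $C$ and some relay $\rho$.

These are reachability conditions on pairs of states, so they can be tested in time polynomial in $|\mathbb C|$ and $|\mathcal L|$.

**Example 2.** With two cascades, the profile $\{M>P_*,\ P_*>M\}$ is synergistic, by the empty relay. It is not backfiring, since every step acts on $\mathbb C$ as the identity or as a constant map.

With three cascades, consider $\{P>M>P_*,\ M>P_*>P\}$. Only $P$ is contested. Meeting $M$ in the first order sends $(P,P_*)$ to $(P,M)$, so the profile is backfiring. The only step that sends $P$ to $M$ is a constant map, so it is not synergistic. The profile of all six orders has both properties.

The profiles with neither property have an explicit form.

**Definition 4 (Layered profile).** A profile is *layered* if $\mathbb C$ splits into sets $U,B,D$, with $P_*\in B$ and $B\cap\mathbb M=\emptyset$, such that every order puts all of $U$ above all of $B$ and all of $B$ above all of $D$. The sets $U$ and $D$ may be empty.

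**Proposition 1.** *A profile is layered if and only if it is neither synergistic nor backfiring.*

The proof is in the supplementary material.

**Remark 1.** The three special cases of [1] are layered. For a single common order (homogeneous), take $B=\{P_*\}$. If misinformation always ranks above all positive cascades (M-dominant), or always below them (P-dominant), take $B=\mathbb P\cup\{P_*\}$.

## 4 Hardness results

Besides 3SAT, we reduce from the following problems.

**Problem 3 (Set cover).** Given $N$ elements and $m$ sets that together cover them, find a smallest covering subfamily.

**Problem 4 (Minimum monotone satisfying assignment, MMSA).** Given a circuit $\psi$ of AND and OR gates without constants, find a smallest set $S$ of variables with $\psi(S)=1$. Here $S$ stands for the assignment that makes exactly its members true.

**Lemma 1.** *For every $\epsilon\in(0,1)$, the following tasks are NP-hard.*

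*(a) (Feige [11, Sec. 5]) Given $k$ and a system of sets of size $N/k$ on $N$ elements, distinguish the case in which some $k$ sets cover everything from the case in which any $k$ sets cover at most $(1-1/e+\epsilon)N$ elements. Here $\epsilon<1/e$.*

*(b) (Dinur and Steurer [12, Cor. 1.5]) Approximate set cover within $(1-\epsilon)\ln\ell$, where $\ell$ is the size of the instance.*

*(c) ([13, 14]) Approximate MMSA within $2^{\log^{1-\epsilon}\ell}$, where $\ell$ is the size of the circuit.*

The equal set sizes in (a) are a feature of Feige's construction. The Exponential Time Hypothesis (ETH) [15] states that, for some $\delta_0>0$, 3SAT on $N$ variables cannot be solved in time $O(2^{\delta_0N})$.

Throughout this section, $\epsilon\in(0,1)$ is an arbitrarily small constant and all edges have probability 1. A cascade has no seeds unless we specify some, and unspecified priorities are arbitrary members of the profile.

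### 4.1 The optimal factor

**Lemma 2.** *From a 3SAT formula with $N$ variables and $q$ clauses and an integer $W\geq 1$, one can build in time polynomial in $N+q+W$ an instance with three cascades, $k=|V^*|=2N$ and $n=W+3N+q+1$. It has $OPT=1$ for Min-$\mathbb M$ if the formula is satisfiable, and $OPT\ge W+2$ otherwise.*

*Proof.* **The graph.** Create literal nodes $x_i,\bar x_i$ and a node $w$. For each variable, add a node $y_i$ with in-neighbors $w,x_i,\bar x_i$. For each clause, add a node $z_j$ whose in-neighbors are $w$ and the literals of the clause. Add $W$ audience nodes, each with edges from all $y_i$ and all $z_j$.

**Cascade setting.** The only seed of the misinformation cascade $M_1$ is $w$. The literal nodes form both $\tau(P_1)$ and $V^*$. The literal nodes and the $z_j$ use the order $P_*>M_1>P_1$. The $y_i$ use $P_1>M_1>P_*$. The remaining nodes rank $M_1$ first.

**Analysis.** A literal node adopts $P_*$ if it is in $S$, and $P_1$ otherwise. All $y_i$ and $z_j$ are activated at step 1. The node $z_j$ is safe exactly when $S$ contains a literal of its clause. The node $y_i$ is safe exactly when $S$ omits at least one of $x_i,\bar x_i$.

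Hence all these nodes can be made safe together exactly when the formula is satisfiable. In that case only $w$ adopts $M_1$. If any of them adopts $M_1$, so does the whole audience at step 2. ∎

**Theorem 1.** *The following hold even with three cascades and $k=|V^*|$.*

*(a) It is NP-hard to approximate Min-$\mathbb M$ within $n-n^\epsilon$, and within $|V^*|^c$ for any constant $c$.*

*(b) Under ETH, no polynomial-time algorithm approximates Min-$\mathbb M$ within $2^{o(|V^*|)}$.*

*Proof.* (a) Put $s=3N+q+1$ and $W=s^{\lceil1/\epsilon\rceil}$. Then $s\le n^\epsilon$, so $W+2>n-n^\epsilon$. For the second claim take $W=(2N)^{\lceil c\rceil}$.

(b) Fix $\delta>0$ and take $W=2^{\lceil\delta N\rceil}$. For large $N$, a factor $2^{o(|V^*|)}$ is below $W$. The algorithm would then decide 3SAT in time $2^{O(\delta N)}\mathrm{poly}(N)$, where the hidden constant does not depend on $\delta$. A small $\delta$ contradicts ETH. ∎

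### 4.2 Hardness under every profile

A *pool* at a node $v$ is a set of new nodes whose only in-neighbor is $v$. Unless seeded, they copy the state of $v$. We write $s$ for the number of nodes outside pools.

Suppose that $s\ge2$ and that there are at most $s$ pools, each of size $W=s^c$ with $c=\lceil4/\epsilon\rceil$. Then $n\le2s^{c+1}$, and therefore
$$s\,n^{1-\epsilon}<2s^{c-2}\le W-s. \tag{1}$$
We call this the *standard* pool size.

**Lemma 3 (Cover network).** *Fix any profile. Given a set system and an integer $W$, there is a network with one candidate per set, one pool of size $W$ per element, and $s=m+N+2$, such that*
$$f_{\mathbb M}(S)=2+(W+1)\cdot\#\{\text{elements not covered by }S\}.$$
*The pool of an element is safe exactly when the element is covered.*

*Proof.* Create a candidate $x_i$ for each set and a node $z_j$ with a pool for each element. Add the edge $(x_i,z_j)$ when set $i$ contains element $j$. Add a seed $w_0$ of some $M\in\mathbb M$, a node $w_1$, the edge $(w_0,w_1)$, and all edges $(w_1,z_j)$. A covered element adopts $P_*$ at step 1, and an uncovered one adopts $M$ at step 2. Different cascades never tie. ∎

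**Theorem 2.** *Under every profile, the following hold unless $P=NP$.*

*(a) Min-$\mathbb M$ cannot be approximated within $(\frac1{2e}-\epsilon)n$.*

*(b) For $0<\gamma<1$, there is no $(n^{1-\gamma-\epsilon},\lceil\gamma\ln n\rceil)$-algorithm.*

*(c) Min-$\mathbb M$ with $V^*=V$ cannot be approximated within $n^{1-\epsilon}$.*

*Proof.* (a) Apply Lemma 3 to the instances of Lemma 1(a), with $W$ large enough that $NW\ge(1-\epsilon)n$. In the first case $OPT=2$. In the second,
$$OPT\ge(1/e-\epsilon)(1-\epsilon)n>(1/e-2\epsilon)n.$$

(b) Choose a rational $\gamma'$ with $\gamma<\gamma'<\min\{1,\gamma+\epsilon\}$. Given a set cover instance of size $\ell\ge\max\{N,m\}$, apply Lemma 3 with $W=\lceil\ell^{1/\gamma'}/N\rceil$. Then $n=\Theta(\ell^{1/\gamma'})$ and $W=\Omega(n^{1-\gamma'})$, so $W>2n^{1-\gamma-\epsilon}$ for large $\ell$.

Run the supposed algorithm for each $k\le m$. When $k$ is the minimum cover size, $OPT=2$, so the output must be a cover. Its size is at most
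$$\lceil\gamma\ln n\rceil k=(\gamma/\gamma'+o(1))\,k\ln\ell,$$
which contradicts Lemma 1(b).

(c) Modify the cover network by giving each $z_j$ its own copy of the path $w_0\to w_1\to z_j$, starting at a seed of $M$. Use the standard pool size and a budget $k\le m$. If $k$ sets cover all elements, then $OPT\le2N\le s$.

Suppose no $k$ sets do, and let $S\subseteq V$ have at most $k$ nodes. Keep the set nodes of $S$, discard its pool nodes, and replace each node on the path of $z_j$ by a set containing element $j$. The resulting family misses some element $j$. Thus $S$ contains no node of that element's path and no set containing it. So $z_j$ adopts $M$, and $f_{\mathbb M}(S)\ge W-k\ge W-s$. By (1), an $n^{1-\epsilon}$-approximation decides set cover. ∎

### 4.3 Synergistic and backfiring profiles

A contested cascade lets the network evaluate any monotone circuit.

**Lemma 4 (Circuit network).** *Fix a profile, a contested cascade $C$ and a relay $\rho$. Given a monotone circuit $\psi$ without constants, one can build in polynomial time a network whose candidates are the variables of $\psi$, with a node $o$ such that, for $S\ne\emptyset$,*
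$$\text{the state of }o=\begin{cases}\rho(P_*)&\text{if }\psi(S)=1,\\ \rho(C)&\text{if }\psi(S)=0.\end{cases}$$
*If no image of $C$ along $\rho$ is $P_*$, this also holds for $S=\emptyset$.*

*Proof.* **The graph.** Insert one-input gates so that the inputs of $\psi$ are at level 1, each wire goes up one level, and the output is at some level $t\ge1$. Use this circuit as a graph. The input node of variable $i$ receives an edge from a candidate $x_i$ and an edge from a seed of $C$. Call the output node $o_0$.

Let the steps of $\rho$ be $x\mapsto x\vee_{\sigma_j}c_j$ for $j=1,\dots,r$. For each $j$, add a node $o_j$ with one edge from $o_{j-1}$ and one from the end of a new path. If $c_j\ne P_*$, this path has $t+j-1$ edges and starts at a new seed of $c_j$. If $c_j=P_*$, it has $t+j-2$ edges and starts at a node whose in-neighbors are all the candidates. Put $o=o_r$.

**Cascade setting.** Input nodes and OR gates use an order with $P_*>C$. AND gates use an order with $C>P_*$. The node $o_j$ uses $\sigma_j$.

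**Analysis.** By induction, a circuit node at level $i$ is activated at step $i$, with state $P_*$ if its value is 1 and state $C$ otherwise. If $S\ne\emptyset$, both in-neighbors of $o_j$ are activated at step $t+j-1$, so $o_j$ applies the $j$th step of $\rho$.

If $S=\emptyset$, then $\psi(S)=0$ and the steps with constant $P_*$ are skipped. When no image of $C$ is $P_*$, these steps would have left the image of $C$ unchanged anyway. ∎

In both networks, the candidates have no in-edges and are not seeds of existing cascades. The two networks can therefore share their candidates without affecting each other.

**Theorem 3.** *(a) Under a synergistic profile, an $(n^{1-\epsilon},\beta(n))$-algorithm with nondecreasing $\beta$ yields a $\beta(\ell^{O(1)})$-approximation for MMSA. In particular, there is no $(n^{1-\epsilon},2^{\log^{1-\epsilon}n})$-algorithm unless $P=NP$.*

*(b) Under a backfiring profile, Min-$\mathbb M$ is NP-hard to approximate within $n^{1-\epsilon}$ even when $k=|V^*|$. Hence no $(n^{1-\epsilon},\beta)$-algorithm exists for any $\beta$ unless $P=NP$.*

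*Proof.* (a) Apply Lemma 4 to an MMSA instance $\psi$, with $C$ and $\rho$ from Definition 2. Attach a pool of standard size at $o$, so that $n=\ell^{O(1)}$. If $\psi(S)=1$ then $f_{\mathbb M}(S)\le s$, and otherwise $f_{\mathbb M}(S)\ge W$.

Run the algorithm for each $k\le|V^*|$. When $k$ is the MMSA optimum, (1) forces the output to satisfy $\psi$, and its size is at most $\beta(n)k$. The last claim follows from Lemma 1(c), because $\log^{1-\epsilon}n\le\log^{1-\epsilon/2}\ell$ for large $\ell$.

(b) Given a 3SAT formula, let the candidates be its literals. Build the cover network in which each literal covers the clauses containing it. On the same candidates, build the circuit network for
$$\psi=\bigvee_i(x_i\wedge\bar x_i),$$
where $x_i$ and $\bar x_i$ are separate inputs, and $C,\rho$ come from Definition 3. Attach a pool at $o$, and give all pools the standard size.

The clause pools are all safe exactly when $S$ meets every clause, which implies $S\ne\emptyset$. For such $S$, the pool at $o$ is safe exactly when $S$ contains no complementary literals. Thus $OPT\le s$ if the formula is satisfiable, and $OPT\ge W$ otherwise. Now use (1). ∎

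The same networks give the lower bounds for maximization.

**Theorem 4.** *It is NP-hard to achieve the following ratios for Max-$\overline{\mathbb M}$:*

*(a) $1-1/e+\epsilon$, under every profile;*

*(b) $n^{-(1-\epsilon)}$, under every synergistic profile;*

*(c) $\frac{e-1}{2e-1}+\epsilon$, under every backfiring profile.*

*Proof.* Put $\theta=1-1/e$.

(a) Use Lemma 1(a) with error $\epsilon/2$, and the cover network with $s<\epsilon NW/2$. The optimum is at least $NW$ in the first case and less than $(\theta+\epsilon)NW$ in the second.

(b) Use the network of Theorem 3(a), with budget $k$, for the circuit stating that $S$ covers all elements of a set cover instance. Then $OPT\ge W$ if $k$ sets suffice, and $OPT\le s$ otherwise. Now use (1).

(c) Note that $\frac{e-1}{2e-1}=\frac\theta{1+\theta}$. Since $xe^{-x}$ is strictly increasing on $[0,1]$, we can choose
$$0<\delta<\min\left\{\frac\epsilon2,\ \frac1e-\left(1-\frac\epsilon2\right)e^{-(1-\epsilon/2)}\right\}.$$
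Take an instance of Lemma 1(a) with error $\delta$. We may assume that some two sets intersect, as otherwise the instance is trivial.

**The graph.** Build the cover network. On the same candidates, build the circuit network for the OR of $x_i\wedge x_j$ over all pairs of distinct intersecting sets, with $C,\rho$ from Definition 3. Attach at $o$ a pool whose size lies in $[\theta NW,\theta NW+2]$. Choose $W$ so that $s+2\le\epsilon NW/2$, and use budget $k$.

**Analysis.** Run the supposed algorithm, and extend its output $S$ to $k$ sets by repeatedly adding a set that covers the most new elements. We show that if some $k$ sets cover everything, the result covers more than $(\theta+\delta)N$ elements. This distinguishes the two cases of Lemma 1(a).

A cover by $k$ sets of size $N/k$ is disjoint, so it makes every pool safe. Hence $OPT\ge(1+\theta)NW$ and $f(S)\ge(\theta+\epsilon)NW$. Let $S$ cover $\gamma N$ elements.

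If two sets of $S$ intersect, the pool at $o$ is not safe. Then $f(S)\le\gamma NW+s$, so $\gamma\ge\theta+\epsilon/2>\theta+\delta$.

Otherwise $|S|=\gamma k$. From $f(S)\le(\gamma+\theta)NW+s+2$ we get $\gamma\ge\epsilon/2$. Because a cover of size $k$ exists, each of the $(1-\gamma)k$ added sets covers at least a $1/k$ fraction of the remaining elements. The fraction left uncovered is at most
$$(1-\gamma)e^{-(1-\gamma)}\le(1-\epsilon/2)e^{-(1-\epsilon/2)}<1/e-\delta.\qquad∎$$

## 5 Algorithms

We first show that additive errors can be turned into relative errors.

**Lemma 5.** *(a) For Min-$\mathbb M$, one can in polynomial time either find a feasible solution of value 0 or conclude that $OPT\ge1$.*

*(b) For Max-$\overline{\mathbb M}$, one can in polynomial time either find a single seed of value at least 1 or conclude that $f$ is constant. In particular, the ratio $1/n$ is always attainable.*

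*Proof.* (a) Step 0 is deterministic. If no node adopts misinformation at that step then $f_{\mathbb M}(S)=0$, and otherwise $f_{\mathbb M}(S)\ge1$. Let $Q$ be the set of nodes that adopt misinformation at step 0 when $S=\emptyset$. The value is 0 exactly when $Q\subseteq S$ and every node of $Q$ ranks $P_*$ above the cascade it would otherwise adopt. It suffices to test $S=Q$.

(b) If some candidate is safe at step 0 when selected, select it. Otherwise no selection changes any state. ∎

For a live graph $g$, let $I_{g,u}(S)\in\{0,1\}$ indicate that $u$ is safe. Given a constant $\eta>0$, draw $\lceil8n^3/\eta^2\rceil$ live graphs and let $\hat f(S)$ be the average of $\sum_uI_{g,u}(S)$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{n+1}e^{-4n}$,
$$|\hat f(S)-f(S)|\le\eta/2\quad\text{for all }S\subseteq V^*. \tag{2}$$
The guarantees of our randomized algorithms hold on this event.

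We also use the standard greedy bound [16]. Let $h$ be monotone nondecreasing and submodular, and let $S_j$ be the result of $j$ greedy steps from $\emptyset$, stopping early if the candidates run out. Then, for $|S^*|\le k$,
$$h(S^*)-h(S_j)\le e^{-j/k}\big(h(S^*)-h(\emptyset)\big). \tag{3}$$

### 5.1 Special cases: profiles that are not synergistic or not backfiring

The next lemma is the converse of the constructions in Sec. 4.3. Its proof is in the supplementary material.

**Lemma 6.** *Fix a live graph $g$ and a node $u$.*

*(a) If the profile is not backfiring, $I_{g,u}$ is monotone nondecreasing. Moreover, a monotone Boolean circuit for it, possibly with constants, can be built in polynomial time.*

*(b) If the profile is not synergistic, one can compute in polynomial time a set $R_g(u)\subseteq V$ such that the indicator $J_{g,u}(S)$ of $S\cap R_g(u)\ne\emptyset$ satisfies*
$$J_{g,u}(S)\le I_{g,u}(S)\le\max\{I_{g,u}(\emptyset),J_{g,u}(S)\}.$$

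**Theorem 5.** *Under a layered profile, $f$ is monotone nondecreasing and submodular. For every integer $\beta\ge1$, Min-$\mathbb M$ has a randomized $(1+\eta+ne^{-\beta},\beta)$-algorithm. Max-$\overline{\mathbb M}$ has a randomized polynomial-time algorithm with ratio $1-1/e-\eta$.*

*Proof.* By Proposition 1, both parts of Lemma 6 apply, so $I_{g,u}(S)=\max\{I_{g,u}(\emptyset),J_{g,u}(S)\}$. This function is either constant or equal to $J_{g,u}$. Hence $f$ and $\hat f$ are monotone nondecreasing and submodular.

Run $\beta k$ greedy steps on $\hat f$. By (2) and (3), the result has $f_{\mathbb M}(S)\le OPT+ne^{-\beta}+\eta$. For the maximization problem, $k$ steps give $f(S)\ge(1-1/e)OPT-\eta$. Lemma 5 finishes both claims. ∎

Taking $\beta=\lceil\gamma\ln n\rceil$ matches Theorem 2(b) for $\gamma<1$, and gives the factor $1+\eta+o(1)$ for $\gamma>1$.

Without monotonicity, it may be better not to launch the campaign at all. The next algorithm keeps this option.

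**Algorithm 1 (Greedy or nothing).**

1. Let $\hat h(S)$ be the average of $\sum_uJ_{g,u}(S)$ over the sampled live graphs.
2. Obtain $S'$ by $k$ greedy steps on $\hat h$ over $V^*$.
3. Return whichever of $S'$ and $\emptyset$ has the larger value of $\hat f$.

**Theorem 6.** *Under a profile that is not synergistic, Algorithm 1 has ratio $\frac{e-1}{2e-1}-\eta$ for Max-$\overline{\mathbb M}$.*

*Proof.* The function $\hat h$ is a coverage function with $\hat h(\emptyset)=0$. Lemma 6(b) gives $\hat h\le\hat f\le\hat f(\emptyset)+\hat h$. For an optimal $S^*$, (3) therefore yields
$$\hat f(S^*)\le\hat f(\emptyset)+\frac e{e-1}\hat h(S')\le\frac{2e-1}{e-1}\max\{\hat f(\emptyset),\hat f(S')\}.$$
Now apply (2) and Lemma 5(b). ∎

**Theorem 7.** *Fix a profile that is not backfiring. Then $S=V^*$ minimizes $f_{\mathbb M}$ when the budget is unlimited. If MMSA has a polynomial-time $\beta(\ell)$-approximation with nondecreasing $\beta$, then Min-$\mathbb M$ has a randomized $(1+\eta,\beta(n^{O(1)}))$-algorithm.*

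*Proof.* The first claim follows from Lemma 6(a). For the second, feed the circuits for $I_{g,u}$, over all sampled $g$ and all $u$, into a sorting network. For each $j$ this gives a monotone circuit $\psi_j$, of size at most $L=n^{O(1)}$, stating that at least $j$ of the indicators equal 1.

Eliminate the constants. Skip $\psi_j$ if it is identically 0, take $\emptyset$ if it is identically 1, and otherwise run the MMSA algorithm on it. Among the resulting sets of size at most $\beta(L)k$, return one that maximizes $\hat f$.

Let $j$ be the count attained by an optimal solution $S^*$. The set obtained from $\psi_j$ has size at most $\beta(L)k$ and sampled value at least $\hat f(S^*)$. Now apply (2) and Lemma 5(a). ∎

**Remark 2.** For profiles that are synergistic but not backfiring, Theorems 3(a) and 7 identify the necessary budget multiplier with the approximability of MMSA, up to a polynomial change in instance size. We do not determine that quantity here.

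### 5.2 General case

The last result shows that Theorem 1 is optimal in both parameters.

**Theorem 8.** *For arbitrary priorities, Min-$\mathbb M$ has a deterministic polynomial-time $n$-approximation. For every $\delta>0$, it has a randomized polynomial-time $2^{\delta|V^*|}$-approximation.*

*Proof.* By Lemma 5(a) we may assume $OPT\ge1$, and then every feasible set is an $n$-approximation. This also proves the second claim when $n\le2^{\delta|V^*|}$.

Otherwise $2^{|V^*|}<n^{1/\delta}$, so we can maximize $\hat f$ over all feasible sets. By (2), this gives the factor $1+\eta$. Choose $1+\eta\le2^\delta$; the case $V^*=\emptyset$ is trivial. ∎

## 6 Conclusion

Unless $P=NP$, the best approximation factor for Min-$\mathbb M$ is $(1-o(1))n$, and no restriction on the priority orders makes it sublinear. The orders instead determine how much a larger budget helps, and which of three thresholds governs Max-$\overline{\mathbb M}$. Apart from Theorem 2(c), our reductions use the freedom to specify the candidate set, as does the reduction in [1]. We leave open the corresponding classification for $V^*=V$.

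# Supplementary material

## 7 Proofs

### 7.1 Preliminaries

A *priority circuit* has binary gates $\vee_\sigma$ with $\sigma\in\mathcal L$. Its inputs are constants, each an existing cascade or $\bot$, and variables with values in $\{\bot,P_*\}$. Every input has a path to the output.

Fix a live graph $g$ and a node $u$, and let $\mathrm{dis}(v,u)$ denote distance in $g$. Let $d\in\{0,1,\dots,\infty\}$ be the least distance to $u$ from a seed of an existing cascade, and put
$$A=\{v:\mathrm{dis}(v,u)<d\}.$$
When $d<\infty$, let $K$ be the set of existing cascades with a seed at distance exactly $d$.

**Lemma 7.** *If $S\cap A\ne\emptyset$, then $u$ adopts $P_*$. If $S\cap A=\emptyset$ and $d=\infty$, then $u$ stays inactive.*

*If $d<\infty$, one can build in polynomial time a priority circuit that outputs the final state of $u$ whenever $S\cap A=\emptyset$. Its constants other than $\bot$ are exactly the members of $K$. It has one variable $\xi_v$ for each $v$ with $\mathrm{dis}(v,u)=d$, and $\xi_v=P_*$ exactly when $v\in S$.*

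*Proof.* If $S\cap A\ne\emptyset$, then $u$ is activated before step $d$. Its cascade thus comes from a seed at distance less than $d$, so it is $P_*$. In the second case no seed reaches $u$.

Now suppose $d<\infty$ and $S\cap A=\emptyset$. For $0\le t\le d$, let level $t$ consist of the nodes at distance $d-t$ from $u$. No seed is closer to $u$ than $d$, so a node of level $t$ cannot be activated before step $t$. Let $\chi(v)$ be its state after that step.

At level 0, $\chi(v)$ is the highest, in the order of $v$, of $\xi_v$ and the existing cascades seeded at $v$. At level $t\ge1$, every in-neighbor of $v$ in $g$ has level at least $t-1$. So $\chi(v)$ is the highest of the values $\chi(w)$ over its in-neighbors $w$ of level $t-1$, or $\bot$ if there are none.

Splitting these maxima into binary gates gives the circuit. Every node of level 0 reaches $u$ through successive levels. Finally, $u$ is activated at step $d$, so $\chi(u)$ is its final state. ∎

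### 7.2 Proof of Lemma 6(a)

Write $a\preceq b$ if every relay $\rho$ with $\rho(a)\notin\mathbb M$ also has $\rho(b)\notin\mathbb M$. This preorder on states is an analogue of the syntactic order in automata theory. It has two immediate properties.

1. If $a\preceq b$ and $a\notin\mathbb M$, then $b\notin\mathbb M$. This follows from the empty relay.
2. Each $\vee_\sigma$ is monotone for $\preceq$ in both arguments. Indeed, a step followed by a relay is a relay, and $\vee_\sigma$ is commutative.

**Lemma 8.** *If the profile is not backfiring, then $\bot\preceq P_*$.*

*Proof.* Suppose $\rho(\bot)\notin\mathbb M$ and $\rho(P_*)\in\mathbb M$. Follow the pair $(\bot,P_*)$ along $\rho$. Its coordinates are always distinct, since they are distinct at the end.

Consider the first step $x\mapsto x\vee_\sigma c$ that changes the second coordinate, and let $(a,P_*)$ be the pair just before it. Then $a>_\sigma c>_\sigma P_*$, since otherwise both coordinates would become $c$.

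In particular $a\ne\bot$, so $a$ is the constant of an earlier step. That step left $P_*$ unchanged, so its order puts $a$ below $P_*$. Thus $a$ is contested. The steps from $(a,P_*)$ onward show that the profile is backfiring. ∎

We now prove Lemma 6(a). If $d=\infty$, then $I_{g,u}\equiv1$. Otherwise take the circuit of Lemma 7. For each input or gate $X$ and each state $a$, introduce the bit $[X\succeq a]$.

For a constant input, this bit is constant. For a variable $\xi_v$, Lemma 8 shows that it is either constant or equal to $[v\in S]$. For a gate, property 2 gives
$$[X\vee_\sigma Y\succeq a]=\bigvee_{b,c:\ b\vee_\sigma c\,\succeq\,a}\big([X\succeq b]\wedge[Y\succeq c]\big).$$
By property 1 and Lemma 7, $I_{g,u}(S)$ is the OR of the bits $[v\in S]$ for $v\in A$ and the bits $[\text{output}\succeq a]$ for $a\notin\mathbb M$. This is a monotone circuit of polynomial size. ∎

### 7.3 Proof of Lemma 6(b)

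Assume that the profile is not synergistic. Let $Z$ be the set of existing cascades $C$ such that $(C,P_*)$ is good and some order puts $C$ below $P_*$. Put $Z_0=Z\cup\{\bot\}$. The set $Z$ is computable by reachability on pairs of states, and it has two properties.

**(Z1) Every order puts all of $Z_0$ below $P_*$.** Otherwise a member of $Z$ would be contested, and the profile would be synergistic.

**(Z2) In every order, anything below a member of $Z_0$ is in $Z_0$.** Let $C\in Z$ and $\bot\ne C'<_\sigma C$. By (Z1), $C'<_\sigma C<_\sigma P_*$. The step $x\mapsto x\vee_\sigma C$ sends $(C',P_*)$ to the good pair $(C,P_*)$. Hence $C'\in Z$.

**Lemma 9.** *Let the profile be not synergistic. Suppose that a priority circuit outputs a member of $\mathbb M$ when all variables are $\bot$, and a state outside $\mathbb M$ under some other assignment. Then all its constants lie in $Z_0$.*

*Proof.* Label each input and gate by the pair $(a,b)$ of its values under the two assignments, in that order. No first coordinate is $P_*$. We prove by induction that every good label has $a\in Z_0$ and $b=P_*$.

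A good pair has distinct coordinates, so a good label at an input must be $(\bot,P_*)$.

Consider a gate $\vee_\sigma$ with a good label, whose arguments have labels $(a_1,b_1)$ and $(a_2,b_2)$. If its label equals one of these, the induction hypothesis applies. Otherwise, by symmetry, its label is $(a_1,b_2)$ with $a_1>_\sigma a_2$ and $b_2>_\sigma b_1$. In particular, neither $a_1$ nor $b_2$ is $\bot$. There are two cases.

- Suppose $a_1>_\sigma b_2$. The step $x\mapsto x\vee_\sigma b_2$ sends $(a_1,b_1)$ to $(a_1,b_2)$, so $(a_1,b_1)$ is good. By induction, $a_1\in Z_0$ and $b_1=P_*$. Then $a_1>_\sigma P_*$, contradicting (Z1).
- Suppose $b_2>_\sigma a_1$. The step $x\mapsto x\vee_\sigma a_1$ sends $(a_2,b_2)$ to $(a_1,b_2)$, so $(a_2,b_2)$ is good. By induction, $b_2=P_*$. Thus $(a_1,P_*)$ is good and $a_1<_\sigma P_*$, which means $a_1\in Z$.

This completes the induction. The label of the output is good by the empty relay, so its first coordinate is in $Z_0$. By (Z2), a gate has its value in $Z_0$ only if both arguments do. Hence all constants lie in $Z_0$. ∎

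We now prove Lemma 6(b). Define
$$R_g(u)=\begin{cases}\{v:\mathrm{dis}(v,u)\le d\}&\text{if }d<\infty\text{ and }K\subseteq Z,\\ A&\text{otherwise.}\end{cases}$$

Suppose that $S$ meets $R_g(u)$. If it meets $A$, then $u$ adopts $P_*$ by Lemma 7. Otherwise $K\subseteq Z$ and some variable equals $P_*$, so the circuit outputs $P_*$ by (Z1). This proves $J_{g,u}\le I_{g,u}$.

Suppose that $S$ misses $R_g(u)$. If $d=\infty$, then $u$ is inactive under both $S$ and $\emptyset$. If $d<\infty$ and $K\subseteq Z$, all variables are $\bot$, so $u$ has the same state under both. If $d<\infty$ and $K\not\subseteq Z$, Lemma 9 shows that $u$ cannot be safe under $S$ and misinformed under $\emptyset$. In each case $I_{g,u}(S)\le I_{g,u}(\emptyset)$. ∎

### 7.4 Proof of Proposition 1

Let the profile be layered. Every contested cascade lies in $B$. A step sends a pair in $B\times B$ either to a pair in $B\times B$ or to a pair with equal coordinates. Since $B\cap\mathbb M=\emptyset$, no relay sends exactly one coordinate of such a pair into $\mathbb M$. So the profile has neither property.

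Conversely, let the profile have neither property, and put
$$B=\{C\in\mathbb C: C\preceq P_*\text{ and }P_*\preceq C\}.$$
Then $P_*\in B$, and $B\cap\mathbb M=\emptyset$ by property 1. The set $B$ is an interval of every order. Indeed, if $a,b\in B$ and $a>_\sigma c>_\sigma b$, then property 2 shows that $c=b\vee_\sigma c$ is equivalent under $\preceq$ to $a\vee_\sigma c=a$.

We claim that every contested $C$ lies in $B$. Since the profile is not backfiring, $C\preceq P_*$. Suppose $P_*\not\preceq C$, so that some relay has $\rho(P_*)\notin\mathbb M$ and $\rho(C)\in\mathbb M$.

Choose $\sigma$ with $P_*>_\sigma C$. Form the priority circuit that computes $C\vee_\sigma\xi$ and then applies $\rho$, with every constant $P_*$ replaced by the variable $\xi$. For $\xi=P_*$, it outputs $\rho(P_*)\notin\mathbb M$. For $\xi=\bot$, its output $a$ satisfies $a\preceq\rho(C)$ by Lemma 8 and property 2, so $a\in\mathbb M$ by property 1. Lemma 9 gives $C\in Z$, which contradicts (Z1) because $C$ is contested. This proves the claim.

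Each cascade outside $B$ is therefore above $P_*$ in all orders or below it in all orders. Let $U$ and $D$ be these two groups. Since $B$ is an interval containing $P_*$, every order puts $U$ above $B$ and $B$ above $D$. ∎
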